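# Simulated Annealing With One-Way Changes: When the Blind Rule Cannot Be Improved

Claude

*Autonomous unpublished manuscript*

***Abstract*—An annealing rule is blind if it ignores the cost of the proposed configuration. We show that seeing this cost can be almost useless when changes cannot be undone in one step. Let $n$ pixels be selected at random, and let their $c\ge3$ labels be changed cyclically. We give a distribution with independent blocks of $O(\log n)$ pixels on which, from a uniform start, every rule that sees only the cost of a proposal needs $c^{n-o(n)}$ moves to reach the optimum, whatever its memory and schedule. The blind rule needs $O(c^n)$ moves, and the Metropolis rule needs polynomial time once the reverse changes are allowed. For any irreducible scheme of label changes that contains a one-way change, independent pairs of pixels already force exponential time under random selection. For these schemes, with random or raster selection, we also consider the rules that raise a continuous function of the two costs to the inverse temperature. Only blind ones have equilibrium laws that concentrate on the optima of every problem.**

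## I. Introduction

Simulated annealing searches for the most probable configuration of an image by proposing to change one pixel at a time and accepting each proposal with some probability [6]. Usually this probability compares the current cost with the proposed one. Granville, Křivánek and Rasson [8] studied a *blind* rule, which uses the current cost only. By a Perron–Frobenius argument, its equilibrium law concentrates on the optima even if the changes are not symmetric. For binary filtering they placed this rule in a family indexed by a function $Q$ and argued that it is the slowest member. They asked for similar improvements in other settings, such as segmentation. We show that such improvements depend on the possibility of undoing a change.

Asymmetry is a known source of trouble. Hajek's convergence theorem [10] assumes weak reversibility. Without it, the Metropolis rule selects configurations by a different criterion [4], [15] and can converge to a suboptimal one, as happens in job shop scheduling [12]. General acceptance probabilities are treated in [1], and Schuur [14] classified those that give detailed balance with symmetric proposals. These works leave open whether a better rule could make annealing efficient with asymmetric proposals. The time lower bounds of Sasaki and Hajek [13] and of Chen, Mikulincer, Reichman and Wein [2] allow very general schedules, even adaptive ones, but they keep the Metropolis form of the rule and use reversible changes.

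Our time bounds allow any rule. It may know the distribution and the whole past, provided that it learns nothing about the present proposal except its cost. With random selection of pixels, cyclic changes of $c\ge3$ labels and a uniform start, we give an explicit problem on which no rule improves the exponent of blind search (Theorem 3.1 and Corollary 4.3). This problem splits into small independent blocks and has barriers of height at most $c-1$. The idea of steering many identical small systems by one common signal comes from population control [3], [7], where the main question is whether they can be synchronized with probability one. Here they always can, and we determine the exponential order of the time required.

Section V treats general changes of label. Under random selection, a single one-way change makes some problem with independent pairs of pixels exponentially hard for every rule (Theorem 5.1). Under either random or raster selection, it also leaves blind rules as the only continuous rules of the type considered in [8] whose equilibrium laws always concentrate on the optima (Theorem 5.2). Our examples are constructed for these purposes. We make no claim about typical images or about the particular segmentation procedure mentioned in [8].

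## II. Algorithm

A configuration $x$ gives one of $c$ labels to each of $n$ pixels. Its probability is $\pi_x\propto e^{V(x)}$, and we wish to maximize the *score* $V$, which is the opposite of the cost. Labels are changed according to an irreducible stochastic matrix $P$ with zero diagonal. We write $p$ for its least positive entry, $\tau$ for its stationary law, and $\tau_x=\prod_i\tau(x_i)$.

**Algorithm**

1) Start from a configuration $x(0)$.
2) At each step $t=1,2,\ldots$:
   - 2.1 Select a pixel, either uniformly at random (*random scan*) or in a fixed cyclic order (*raster scan*).
   - 2.2 If its label is $a$, draw a new label from $P(a,\cdot)$. This gives a proposal $x^*(t)$.
   - 2.3 Put $x(t)=x^*(t)$ with probability $\xi_t\big(V(x^*(t))\big)$, and $x(t)=x(t-1)$ otherwise.

A *rule* is any way of choosing the function $\xi_t:\mathbb R\to[0,1]$ before step $t$. The choice may depend on $t$, on $V$, on all earlier configurations and proposals, and on auxiliary randomness. When we condition on the past, this choice is included. The rule is *blind* if each $\xi_t$ is a constant function. The Metropolis rule at inverse temperature $\phi$ is $\xi_t(u)=\min\{1,e^{\phi(u-V(x(t-1)))}\}$.

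A *change* is a transition that can be proposed, and a *move* is an accepted proposal. A lower bound on the number of moves is therefore also a lower bound on the number of steps. The change of label $a\to b$ is *one-way* if $P(a,b)>0=P(b,a)$.

If each label can be changed in only one way, as is assumed in [8], then irreducibility forces the *cyclic* case: the labels form $\mathbb Z_c$ and $P(a,a+1)=1$. For $c=2$ this is the usual flip. For $c\ge3$ every change is one-way.

We shall use a standard drift argument (compare [9]). Let $F\ge0$ be a function of the configuration such that $\mathrm E F(x(0))\le M$ and

$$\mathrm E[F(x(t))-F(x(t-1))\mid\text{past}]\le M\Pr(\text{a move at step }t\mid\text{past}).\tag{1}$$

Then $F(x(t))-MN_t$ is a supermartingale, where $N_t$ counts the moves. Stop it when $F\ge L$ or $N_t=T$. Optional stopping and Markov's inequality give

$$\Pr(F\text{ reaches }[L,\infty)\text{ within }T\text{ moves})\le (T+1)M/L.\tag{2}$$

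## III. Proof of the Lower Bound

Take cyclic changes with $c\ge3$. Let $n=km$, and divide $x$ into blocks $x^1,\ldots,x^m\in\mathbb Z_c^k$. Define

$$V(x)=\sum_{j=1}^m v(x^j),\qquad v(y)=\begin{cases}c,&y=0,\\ (-y_1-\cdots-y_k)\bmod c,&y\ne0,\end{cases}\tag{3}$$

with residues taken in $\{0,\ldots,c-1\}$. The blocks are independent under $\pi$, and $x=0$ is the only optimum. Any other configuration can be improved by driving one block to zero, with a temporary loss of at most $c-1$.

*Theorem 3.1:* For each $c\ge3$ there is a $k_0$ with the following property. Let $k\ge k_0$, let $V$ be given by (3), and use cyclic changes, the random scan and a uniformly distributed $x(0)$. For every rule and every $1\le r\le m$, the probability of reaching within $T$ moves a configuration with at least $r$ zero blocks is at most

$$(T+1)\,e^m\,(k^4c^{-k})^r.\tag{4}$$

In particular, the optimum is reached with probability at most $(T+1)(ek^4)^{n/k}c^{-n}$.

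*Proof:* We first describe what a rule can control. Let $e_i$ be the unit vectors of $\mathbb Z_c^k$, and put $S=\{-e_1,\ldots,-e_k\}$. A change $y\to y+e_i$ is of one of two *kinds*: it goes *up*, raising $v$ by $c-1$, or *down*, lowering $v$ by $1$. More precisely:

- If $v(y)=0$, all $k$ changes go up. We call such a block *low*.
- If $y\in S$, the change to $0$ goes up and the other $k-1$ go down.
- In all other cases, including $y=0$, all $k$ changes go down.

The score of a proposal reveals only its kind. Hence, given the past, a step is a mixture of three operations: no move, a uniformly chosen up change of $x$, and a uniformly chosen down change of $x$. We shall construct one function $F$ whose drift is controlled under both kinds.

For a single block, Lemma 3.2 below supplies $\gamma\in(0,1/2]$ and $h:\mathbb Z_c^k\to[0,c^k]$ such that

$$c^{-k}\sum_y h(y)\le1,\qquad h(0)\ge c^kk^{-5/2},\tag{5}$$

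and

$$\mathrm E\,h(y')\le(1-\gamma)h(y)+\gamma\tag{6}$$

whenever $y'$ is a uniformly chosen change of $y$ of a given kind, provided that $y$ has changes of this kind.

This is not yet enough, because the rule could try to keep the blocks with large $h$ at rest while it moves the others. However, a block can be sheltered only while $V$ travels in one direction, and $0\le V\le cm$. We express this by a weight. Put $\lambda=\gamma/16$, $\eta=k^{-3/2}$, and

$$w_j(x)=\begin{cases}1+\lambda V(x)/(cm),&x^j\text{ low},\\ 1+\lambda-\lambda V(x)/(cm),&\text{otherwise}.\end{cases}$$

Thus $1\le w_j\le1+\lambda\le2$. Define

$$z_j=\eta\,h(x^j)\,w_j(x),\qquad \rho_j=\frac{z_j}{1+z_j},\qquad F(x)=\prod_{j=1}^m(1+z_j).$$

Fix $x$ and a kind available at $x$. Let $x'$ be a uniformly chosen change of this kind, and let $J$ be the block that it modifies. Call block $j$ *exposed* if it is low and the kind is up, or if it is not low and the kind is down. An exposed block has at least $k-1$ changes of the chosen kind, and $x$ has $km$ changes in all. Therefore

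$$\Pr(J=j)\ge\frac1{2m}\qquad(j\text{ exposed}).\tag{7}$$

Consider a block $j\ne J$. If it is exposed, $w_j$ increases by at most $\lambda/m$. Otherwise $w_j$ decreases by at least $\lambda/(cm)$. The factor $1+z_j$ is thus multiplied by at most $1+\varepsilon_j\rho_j\le e^{\varepsilon_j\rho_j}$, where

$$\varepsilon_j=\begin{cases}\lambda/m,&j\text{ exposed},\\ -\lambda/(2cm),&\text{otherwise}.\end{cases}$$

Given $J$, the change is uniform among those of the chosen kind in block $J$. By (6), the conditional mean of the new value of $z_J$ is at most

$$\eta(1+\lambda)\big[(1-\gamma)h(x^J)+\gamma\big]\le(1-\gamma+\lambda)z_J+2\eta\gamma.$$

So $1+z_J$ is multiplied on average by at most $\exp\{2\eta\gamma-(\gamma-\lambda)\rho_J\}$. Since $\varepsilon_J\ge-\lambda$ and $\gamma-2\lambda=7\gamma/8$, we obtain

$$\mathrm E[F(x')\mid J]\le F(x)\exp\Big\{2\eta\gamma+\sum_{j=1}^m\varepsilon_j\rho_j-\frac{7\gamma}8\rho_J\Big\}.$$

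Now use (7) and the inequality $e^{-u}\le1-u/2$ on $[0,1]$:

$$\mathrm E\,e^{-7\gamma\rho_J/8}\le\exp\Big\{-\frac{7\gamma}{32m}\sum_{j\text{ exposed}}\rho_j\Big\}.$$

The total coefficient of $\rho_j$ is $-5\gamma/(32m)$ for an exposed block and $-\gamma/(32cm)$ for any other block. For both kinds, therefore,

$$\mathrm E F(x')\le F(x)\exp\Big\{2\eta\gamma-\frac{\gamma}{32cm}\sum_{j=1}^m\rho_j\Big\}.\tag{8}$$

If $\sum_j\rho_j\ge64c\eta m$, then $\mathrm EF(x')\le F(x)$. Suppose the contrary. From $\log(1+z_j)\le z_j$ and $z_j\le2\eta c^k$ we get, for large $k$,

$$\log(1+z_j)\le\rho_j\big(1+\log(1+z_j)\big)\le2\rho_jk\log c.$$

Consequently $\log F(x)\le128c(\log c)k^{-1/2}m\le m$ for large $k$. Since also $e^{2\eta\gamma}\le2$, (8) gives $\mathrm EF(x')\le F(x)+e^m$.

This proves (1) with $M=e^m$ for every rule. The initial blocks are independent and uniform, so (5) gives $\mathrm EF(x(0))\le(1+2\eta)^m\le e^m$. Finally, a configuration with at least $r$ zero blocks has $F\ge(\eta h(0))^r\ge(c^kk^{-4})^r$. Inequality (2) now yields (4). □

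It remains to construct $h$. This is where the condition $c\ge3$ is needed: a block that has just left $0$ must be unlikely to come back soon.

*Lemma 3.2:* Let $c\ge3$. For all sufficiently large $k$ there exist $\gamma\in(0,1/2]$ and $h:\mathbb Z_c^k\to[0,c^k]$ satisfying (5) and (6).

*Proof:* Let $Y_s$ be the continuous-time process on $\mathbb Z_c^k$ in which each coordinate independently advances at rate $1$. Its generator is $\mathcal LG(y)=\sum_i[G(y+e_i)-G(y)]$. Let $f_s(a)$ be the probability that a Poisson variable of mean $s$ is congruent to $a$ modulo $c$. With $\kappa=1-\cos(2\pi/c)$, Fourier inversion gives

$$f_s(a)\le\frac1c+\frac{c-1}c\,e^{-\kappa s}.\tag{9}$$

Put $\sigma=\kappa^{-1}\log(ck)$, $\gamma=1/(k\sigma)$, $B=e^2k\sigma c^{-k}$, and

$$G(y)=\int_0^\sigma e^{s/\sigma}\,{\Pr}_y(Y_s\in S)\,ds.$$

By (9), $f_\sigma\le(1+1/k)/c$, so ${\Pr}_y(Y_\sigma\in S)\le ekc^{-k}$. The backward equation and an integration by parts give

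$$\mathcal LG(y)=e\,{\Pr}_y(Y_\sigma\in S)-\mathbf 1_S(y)-\frac{G(y)}\sigma\le\frac{B-G(y)}\sigma-\mathbf 1_S(y).\tag{10}$$

We next estimate $G$ at $0$ and on $S$. We have

$$\begin{aligned}{\Pr}_0(Y_s\in S)&=kf_s(-1)f_s(0)^{k-1},\\ {\Pr}_y(Y_s\in S)&=f_s(0)^k+(k-1)f_s(1)f_s(-1)f_s(0)^{k-2}\qquad(y\in S).\end{aligned}$$

As $c\ge3$, a displacement of $-1$ requires at least two jumps, so $f_s(-1)\le s^2/2$. For $s\le1$ we have $f_s(0)\le1-se^{-s}\le e^{-s/e}$. For $s\ge1$, (9) gives $f_s(0)\le\theta$, where $\theta<1$ depends only on $c$. Hence

$$\int_0^\sigma kf_s(-1)f_s(0)^{k-2}ds\le\frac{e^3k}{(k-2)^3}+k\sigma\theta^{k-2}=O(k^{-2}),$$

$$\int_0^\sigma f_s(0)^kds\le\frac ek+\sigma\theta^k=O(k^{-1}).$$

Also $G(y)\ge\int_0^\sigma e^{-ks}ds$ on $S$. For large $k$ it follows that $\gamma\le1/2$ and

$$G(0)\le\frac1{4k},\qquad B\le\frac1{2k}\le G(y)\le1\quad(y\in S).\tag{11}$$

Define $h(y)=G(y)/B$ for $y\ne0$, and $h(0)=1/(4kB)$. Then $h\ge G/B$ everywhere.

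To check (6), first take $y\notin S$. All $k$ changes are of the same kind, and none leads to $0$. By (10), the mean of $G$ over them is $G(y)+\mathcal LG(y)/k\le(1-\gamma)G(y)+\gamma B$, which gives (6).

Now take $y\in S$. For the up change, (11) gives $h(0)\le h(y)/2$, which suffices. For the $k-1$ down changes, (10) and (11) give

$$\sum_{y'\text{ down}}[G(y')-G(y)]=\mathcal LG(y)+G(y)-G(0)\le\frac{B-G(y)}\sigma\le0.$$

Their mean increment is therefore at most $\gamma(B-G(y))$, and (6) holds again.

The uniform law is invariant for $Y_s$, so the mean of $G/B$ is $(e-1)/e^2<1/4$. Moreover $h(0)=c^k/(4e^2k^2\sigma)$ with $\sigma=O(\log k)$, and $G/B\le(e-1)\sigma/B\le c^k$. This proves (5) and the bound $h\le c^k$ for large $k$. □

## IV. Further Details About Sharpness and Two-Way Changes

We first show that blind rules attain the exponent of Theorem 3.1 as $k\to\infty$.

*Proposition 4.1:* Use cyclic changes, the random scan and a uniform start. Any blind rule that almost surely makes infinitely many moves reaches a given configuration after at most $3c^n/\kappa$ moves on average, where $c\ge3$ and $\kappa=1-\cos(2\pi/c)$.

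*Proof:* Given the past, acceptance is independent of the selected pixel. The moves therefore form the random walk on $\mathbb Z_c^n$ that adds a uniformly chosen unit vector. Its transition matrix $W$ has eigenvalues $\lambda_\ell=n^{-1}\sum_j\exp(2\pi\mathrm i\,\ell_j/c)$, for $\ell\in\mathbb Z_c^n$.

We may take the target to be $0$. The mean hitting time $t(x)$ satisfies $t(0)=0$ and $(I-W)t=1-c^n\mathbf 1_{\{0\}}$, because the mean return time is $c^n$. Expanding in characters shows that the average of $t$ is $\sum_{\ell\ne0}(1-\lambda_\ell)^{-1}$. If $\ell$ has $d$ nonzero coordinates, then $|1-\lambda_\ell|\ge\kappa d/n$. The average is thus at most

$$\frac n\kappa\sum_{d=1}^n\binom nd(c-1)^d\frac2{d+1}\le\frac{2n\,c^{n+1}}{\kappa(c-1)(n+1)}\le\frac{3c^n}\kappa.\qquad\square$$

Without one-way changes, problems with small independent blocks are easy. The proof uses standard tools from [5] and [11], and we include it for comparison.

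*Proposition 4.2:* Suppose that $P$ has no one-way change. Let $V=\sum_{j=1}^mv_j(x^j)$, where the blocks have $k$ pixels and each $v_j$ takes integer values in $[0,H]$. With the random scan and a suitable fixed temperature, the Metropolis rule reaches an optimum from any start, with probability at least $1/2$, in a number of steps polynomial in $n$ for fixed $P,k,H$. If $P$ is symmetric, $Kn(mc^k)^{H+1}$ steps suffice, where $K$ depends only on $P$ and $H$.

*Proof:* Perform the steps at the times of a Poisson process of rate $n$. The blocks then evolve independently. Let $\mu$ be the stationary law of block $j$.

By the tree formula [5, Ch. 6], $\mu(y)$ is proportional to the sum, over spanning trees directed towards $y$, of the product of the transition rates on the tree. Let $\bar y$ maximize $v_j$. Reversing the path from $\bar y$ to $y$ is a bijection onto the trees directed towards $\bar y$. It multiplies each product by at least $p^{c^k}e^{\phi(v_j(\bar y)-v_j(y))}$, and the power of $p$ can be omitted if $P$ is symmetric. The nonoptimal states therefore have mass at most $K_1e^{-\phi}$, where $K_1=c^kp^{-c^k}$ in general and $K_1=c^k$ in the symmetric case. Take $e^\phi=8mK_1$.

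Let $s$ be a time at which every block is within $1/(8m)$ of its stationary law in total variation. With probability at least $3/4$, all blocks are optimal at time $s$. With probability at least $3/4$, at most $4ns$ steps have been made. It remains to bound $s$.

Any two block states are joined by at most $kc$ changes. All transition probabilities over a unit of time are thus at least $\delta=e^{-k}(pe^{-\phi H})^{kc}/(kc)!$. By coupling, $s=\lceil\delta^{-1}\log(8m)\rceil$ suffices, and this is polynomial in $m$.

If $P$ is symmetric, the block chain is reversible with $\mu\propto e^{\phi v_j}$. Relative to $\phi=0$, its Dirichlet form is multiplied by at least $c^k\min\mu$, and variances are multiplied by at most $c^k\max\mu$. Its spectral gap is therefore at least $\Gamma e^{-\phi H}$, where $\Gamma$ is the gap of $I-P$. The distance at time $s$ is at most $(\min\mu)^{-1/2}\exp(-s\Gamma e^{-\phi H})$, and $\min\mu\ge c^{-k}e^{-\phi H}$. Hence $s=\Gamma^{-1}(H+1)\phi e^{\phi H}$ suffices, and this is at most $\Gamma^{-1}(H+1)(8mc^k)^{H+1}$. □

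Taking $m=c^k$ in these three results gives the following comparison.

*Corollary 4.3:* Fix $c\ge3$, let $n=kc^k\to\infty$, and consider (3) with the random scan and a uniform start. With cyclic changes, every rule needs at least

$$c^n\exp\{-O(n\log\log n/\log n)\}$$

moves to reach the optimum with probability $1/2$, and the blind rule at a fixed temperature needs $O(c^n)$ moves. If instead $P(a,a\pm1)=1/2$, the Metropolis rule at a suitable temperature needs only $O(n^{2c+3})$ steps.

Two features of Theorem 3.1 are needed because the class of rules is so large. With a raster scan, a rule knows which cyclic change is proposed and can go directly to $0$. It could do the same if all proposals had different scores.

## V. Application to General Changes of Label

In this section $P$ is any irreducible matrix with zero diagonal that has a one-way change $a\to b$. All its other changes may be reversible. Put $A=\{a':P(a',a)>0\}$. This set is nonempty and contains neither $a$ nor $b$.

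Divide the $n=2m$ pixels into pairs. Let $V$ be the sum of the scores of the pairs, where a pair scores

$$\begin{cases}3&\text{if both labels are }a,\\ 1&\text{if one label is }a\text{ and the other is in }A,\\ 0&\text{if one label is }b\text{ and the other is in }A,\\ 2&\text{otherwise}.\end{cases}\tag{12}$$

This defines a Markov random field in which each pixel has one neighbor. Its only optimum is the constant image $a$. Call a pair *odd* if its score is $1$ or $3$.

*Theorem 5.1:* For the scores (12), use the random scan and start with at most half of the pairs odd, for instance from the constant image $b$. Every rule reaches the optimum within $T$ moves with probability at most $(T+1)2^{-pn/10}$.

*Proof:* The pair $(a,a)$ can be entered only from a pair of score $1$. A pair of score $0$ cannot become odd in one change, since this would require $b\to a$. Hence a pair becomes odd only by passing from score $2$ to score $1$.

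On the other hand, every odd pair has a pixel labelled $a$. Changing it to $b$ takes the score from $3$ to $2$, or from $1$ to $0$. So every proposal that creates an odd pair lowers $V$ by $1$, and every odd pair can be destroyed by a proposal that also lowers $V$ by $1$.

Let $s$ be the number of odd pairs, and let $\xi$ be the probability with which the rule will accept a loss of $1$. Given the past, $s$ increases with probability at most $\xi(m-s)/m$ and decreases with probability at least $\xi sp/(2m)$. The mean increment of $F=2^s$ is thus at most

$$\xi F\Big(\frac{m-s}m-\frac{sp}{4m}\Big).$$

This is nonpositive for $s\ge s_0=4m/(4+p)$. For $s<s_0$, a move increases $F$ by at most $2^{s_0}$. Since $s_0\ge m/2$, we may apply (2) with $M=2^{s_0}$ and $L=2^m$. Finally, $m-s_0\ge pm/5=pn/10$. □

Together with Proposition 4.2 this gives a dichotomy for the random scan. For a fixed $P$, all problems with independent blocks of bounded size and bounded integer block scores can be solved in polynomial time by some rule if and only if $P$ has no one-way change.

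### A. Choice of the Function $Q$

The improved procedures of [8] use the raster scan, so we now allow both scans and restrict the rules instead. Fix an open interval $I$ of scores. A *tempered* rule accepts a change from score $u$ to score $w$ with probability

$$\exp\{-\phi(t)\,C(u,w)\},\tag{13}$$

where $\phi(t)\ge0$ is a deterministic schedule and $C:I^2\to[0,\infty)$ is continuous. We call $C(u,w)$ the *resistance* of the change. The rules $(Q\,\pi_{x(0)}/\pi_x)^{\phi(t)}$ of [8] have this form when $Q$ is continuous and the constants are held fixed. So does the Metropolis rule.

We call $C$ *consistent* if, for every $n$ and every $V$ with values in $I$, the stationary laws at fixed $\phi$ concentrate on the optima as $\phi\to\infty$. For the raster scan, stationarity refers to the chain formed by the configuration and the next pixel.

*Theorem 5.2:* Suppose that $P$ has a one-way change, and use either scan. Then $C$ is consistent if and only if $C(u,w)=g(u)$ for a strictly increasing function $g$.

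*Proof:* Sufficiency is the argument of [8]. The measure $\tau_xe^{\phi g(V(x))}$ is preserved by the update of any one pixel, because the flows into and out of $x$ both equal $\tau_x$. As $I$ is open, $g>0$. Every proposal can therefore be accepted or refused, and the chain is irreducible for either scan. Its stationary law is proportional to this measure and concentrates on the optima.

For necessity we balance flows across cuts, in the spirit of [4]. Let $\mu$ be the stationary law of the configuration, and let $\mathrm{In}(E)$ be the stationary probability that a step enters the set $E$. Let $D\subseteq E$. Suppose that every configuration of $D$ has a change leaving $E$ with resistance at most $\alpha$, and that all changes from $D$ into $E$ have positive resistance. Lemma 5.3 below shows that, for large $\phi$,

$$\mu(D)\le Ke^{\phi\alpha}\,\mathrm{In}(E),\tag{14}$$

with $K$ independent of $\phi$. Assume that $C$ is consistent.

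*Changes that do not raise the score.* Take $n=1$ and $u'>u\ge w$ in $I$. Give $a$ the score $u'$, give $b$ the score $w$, and give all other labels the score $u$. Since $b\notin A$, (14) with $D=E=\{a\}$ yields

$$\mu(a)\le K(1-\mu(a))\,e^{\phi[C(u',w)-C(u,u')]}.$$

Because $\mu(a)\to1$, we must have

$$C(u',w)>C(u,u').\tag{15}$$

Next give $a$ the score $u'$, give the labels of $A$ the score $w$, and give all others, including $b$, the score $u$. Take $D=\{a\}$ and $E=\{a\}\cup A$. The changes from $D$ into $E$ have positive resistance by (15). The change $a\to b$ leaves $E$ with resistance $C(u',u)$, and every entry into $E$ has resistance $C(u,w)$. The same reasoning gives

$$C(u',u)>C(u,w).\tag{16}$$

Letting $u'\downarrow u$ in (15) and (16) shows that $C(u,w)=g(u):=C(u,u)$ for $w\le u$. By (16), $g$ is strictly increasing, and hence positive.

*Changes that raise the score.* Fix $w<u$, and suppose that $C(w,u)\ne g(w)$. Take $n=3$, and give $\bar x=(a,a,a)$ a score $u'>u$. Let $d(x)$ be the least number of changes that lead from $x$ to $\bar x$. It is a sum over the pixels, and a label $b$ contributes at least $2$. Put $Z_1=\{d=1\}$.

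Suppose first that $C(w,u)<g(w)$. Give the score $w$ to $Z=\{1\le d\le2\}$ and the score $u$ to $\{d\ge3\}$. Every configuration of $Z$ has a label $a$, and changing it to $b$ leads to $\{d\ge3\}$. Entries into $Z$ have resistance at least $g(u)$. So (14) with $D=E=Z$ gives $\mu(Z)\le Ke^{\phi[C(w,u)-g(u)]}$.

Now take $D=\{\bar x\}$ and $E=\{\bar x\}\cup Z_1$. The change to $(b,a,a)$ leaves $E$ with resistance $g(u')$. All entries into $E$ come from $\{d=2\}$ and have resistance $g(w)$. Hence

$$\mu(\bar x)\le K^2\exp\{\phi[g(u')-g(u)+C(w,u)-g(w)]\}.\tag{17}$$

Suppose instead that $C(w,u)>g(w)$. Let $Z'$ consist of the configurations with one label $a$, one label $b$ and one label in $A$. Give the score $w$ to $Z_1\cup Z'$, and the score $u$ to all remaining configurations other than $\bar x$. Every configuration of $Z_1$ has a change into $Z'$, of resistance $g(w)$. No change leads from $Z'$ to $Z_1$, so entries into $Z_1$ have resistance at least $g(u)$. Thus (14) gives $\mu(Z_1)\le Ke^{\phi[g(w)-g(u)]}$. Applying (14) to $D=E=\{\bar x\}$, we get

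$$\mu(\bar x)\le K^2\exp\{\phi[g(u')-g(u)+g(w)-C(w,u')]\}.\tag{18}$$

In each of these applications, the changes from $D$ into $E$ have resistance $g(w)$ or $g(u')$, which is positive. By continuity, the bracket in (17) or (18) is negative when $u'$ is close to $u$. Then $\mu(\bar x)\to0$ although $\bar x$ is the only optimum. This contradiction proves that $C(w,u)=g(w)$. □

*Lemma 5.3:* Under the conditions stated before (14), that inequality holds for either scan and all large $\phi$, with $K=n2^n/p$.

*Proof:* From any $z\in D$, the chain leaves $E$ during the next $n$ steps with probability at least $2^{-n}pe^{-\phi\alpha}$. For the random scan, the first step already gives $pe^{-\phi\alpha}/n$. For the raster scan, take $\phi$ so large that changes from $D$ into $E$ are accepted with probability at most $1/2$. With probability at least $2^{-n}$, the chain then either leaves $E$ or waits at $z$ until the required pixel is selected. In the latter case it leaves with probability at least $pe^{-\phi\alpha}$.

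By stationarity, exits and entries are equally frequent. The expected number of exits in $n$ steps is therefore $n\,\mathrm{In}(E)$, and (14) follows. □

For consistent rules and monotone cooling, slowness is thus not confined to special examples.

*Corollary 5.4:* Suppose that $P$ has a one-way change. Use either scan, a consistent tempered rule, a nondecreasing schedule $\phi(t)$, and the initial law $(\tau_x)$. For every $V$ with values in $I$, a given configuration $x$ is visited within $T$ steps with probability at most $(T+1)\tau_x$. For cyclic changes this bound is $(T+1)c^{-n}$.

*Proof:* By Theorem 5.2 the rule is blind. Put $\nu_t(y)=\tau_ye^{\phi(t)g(V(y))}$. Step $t$ preserves $\nu_t$, and $\tau_y\le\nu_1(y)\le\nu_2(y)\le\cdots$. By induction, the law of $x(t-1)$ is bounded by $\nu_t$. The probability of moving out of $y$ at step $t$ is therefore at most $\tau_y$, and the destination follows the law of the proposal. Since the proposals preserve $(\tau_y)$, the probability of moving into $x$ at step $t$ is at most $\tau_x$. Summing over $t$ and adding the initial probability gives the result. □

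We do not know whether the sharp exponent of Corollary 4.3 extends from cyclic changes to every matrix $P$ with a one-way change. For such matrices and arbitrary rules, we have proved only the exponential bound of Theorem 5.1.
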